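# Logarithmic (1−1/e)-Scaled Regret for Diversified Re-ranking in Linear Dependent Click Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—A re-ranker selects and orders $K$ of $L$ candidates, and the value of its list depends on both relevance and diversity. For a dependent click model that is linear in $q$ features, Liu *et al.* bound the $\gamma$-scaled regret over $n$ requests by $\tilde O(K^2q\sqrt n/\gamma)$, for a ratio $\gamma\le1-1/e$. We show that $\sqrt n$ can be replaced by $\log n$, even at $\gamma=1-1/e$. We assume that attraction probabilities are marginal gains of a monotone submodular function, and that the unknown, user-specific termination probabilities do not increase down the list. Let $H_K$ be the $K$-th harmonic number. For normalized linear models, a polynomial-time re-ranker that sees where users stop has scaled regret $O(\min\{LH_K,Kq\}\,q\log(1+nK))$. With clicks alone, the bound grows by a factor $KH_K$. For any class of $N$ models containing the truth, a re-ranker that enumerates the class has scaled regret $O(LH_K\log 2N)$ from clicks alone, at every horizon. In the worst case over long horizons, the factor $q\log n$ is necessary, and for $N\ge L$ the finite-class bound is tight up to logarithms in $K$ and $L$.

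## I. INTRODUCTION

Re-ranking decides which candidates a user finally sees, and in which order. An item is less attractive when it repeats topics shown above it, and the size of this effect varies between users. A re-ranker has to learn these preferences from the lists that it displays.

Liu *et al.* [1] analyze this problem for a linear version of their method, RAPID, under the dependent click model (DCM) [2]. Their Theorem 5.1 bounds the $\gamma_0$-scaled regret by $\tilde O(p_vK^2q\sqrt n/\gamma_0)$. Here $\gamma_0\le1-1/e$ is a greedy approximation ratio, and $p_v$ is the largest drop between consecutive termination probabilities, with a zero appended. They regard the rate $\sqrt n$ as near-optimal.

For scaled regret, a much better rate is possible. We show that a greedy list exceeds $1-1/e$ times the optimal utility by a constant fraction of the utility of the best single item. This *surplus* does not shrink with $K$. It can pay for exploration on every request, so that regret arises only from prediction error.

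Two obstacles remain. The utility is nonlinear and depends on the order, and one surplus must cover exploration at all $K$ positions. Also, a position without a click is ambiguous, because the user may already have left.

We address both with a surplus-paid re-ranker, SPARE. Under the assumptions of Section III-A, our contributions are the following.

- For linear DCMs, we obtain gap-free logarithmic scaled regret at ratio $1-1/e$ in polynomial time, even from clicks alone.
- We remove linearity, at the cost of enumerating a model class. For a finite class containing the truth, the bound does not depend on $n$.
- We prove lower bounds for both cases. We also show that no larger constant ratio can be learned in polynomial time at a polynomial rate, unless NP = RP.

TABLE I: Scaled regret for diversified lists. Here $\Lambda=\min\{LH_K,Kq\}$, and $\bar\epsilon\le1$ bounds the termination probabilities.

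| Result | Model and feedback | Ratio | Bound |
|---|---|---|---|
| [10] | linear, single click | $\gamma_0$ | $\tilde O(Kq\sqrt n/\gamma_0)$ |
| [1] | linear DCM | $\gamma_0$ | $\tilde O(p_vK^2q\sqrt n/\gamma_0)$ |
| Theorem 4.1(a) | linear DCM, clicks and exit | $1-1/e$ | $O(\bar\epsilon\Lambda q\log(1+nK))$ |
| Theorem 4.1(b) | linear DCM, clicks | $1-1/e$ | $O(\bar\epsilon KH_K\Lambda q\log(1+nK))$ |
| Theorem 4.2 | DCM, $N$ models, clicks | $1-1/e$ | $O(LH_K\log 2N)$ |

## II. RELATED WORK

### A. Bandits with Click Models

Katariya *et al.* [3] introduce DCM bandits with a known order of termination probabilities, and [4] adds contexts. Linear cascading bandits are studied in [5]. Later analyses of contextual cascades reduce the dependence on $K$ and reach $\tilde O(q\sqrt n)$ [6]–[8]. In these models, an item's attraction does not depend on the items above it. Their unscaled regret bounds are therefore not comparable with ours.

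### B. Diversity-aware Bandits

Yue and Guestrin [9] learn linear submodular utilities. Besides [1], the closest works are CascadeLSB [10] and CascadeHybrid [11], both for single clicks. The former proves the ratio $(1-1/e)\max\{1/K,\,1-\frac{K-1}2\phi_{\max}\}$, where $\phi_{\max}$ is the largest attraction. This is the origin of $\gamma_0$, although [1] prints the coefficient as $2/(K-1)$. The latter adds relevance features and reports a $\sqrt K$ dependence. Other work treats diversified logit choice [12], or general model classes with submodular [13] or additive [14] rewards. All these bounds grow at least as $\sqrt n$.

Looseness in an offline guarantee has been used before to absorb learning error. It yields improved square-root bounds in [15], and instance-dependent logarithmic bounds for unconstrained maximization in [16]. We apply this idea to the DCM and obtain bounds without gaps.

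### C. Exploration and Estimation

Our surplus lemma combines the greedy recursion of [17] with a standard majorization argument. Competing with the average of several top items goes back to random greedy [18]. Our sampler is a form of inverse gap weighting [19], [20]. It borrows from the first-order [21], smoothed [22], design-based [23] and log-barrier [24] variants. Our estimators adapt variance-weighted regression [7], [25], the second-order perceptron [26], partial likelihood [27] and tempered posteriors [28].

## III. PROPOSED METHOD

### A. Problem Formulation

Request $t$ has a visible context, including a set $R_t$ of $L\ge K$ candidates. It also has two hidden components:

- a monotone submodular function $F_t$ on $R_t$, with $F_t(\emptyset)=0$ and $F_t(\{v\})\le1$;
- termination probabilities $\bar\epsilon\ge\epsilon_{t,1}\ge\dots\ge\epsilon_{t,K}\ge0$.

The request may depend on the past, but it is fixed before the current list is drawn. We omit $t$ when possible.

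Let $S=(v_1,\dots,v_K)$ be a list of distinct items, and let $S_k$ be the set of its first $k$ items. Put $\phi(v\mid A)=F(A\cup\{v\})-F(A)$ and $\phi_k=\phi(v_k\mid S_{k-1})$. The user scans from the top and clicks an examined position $k$ with probability $\phi_k$. After a click, she leaves satisfied with probability $\epsilon_k$. As in [1], the utility and the scaled regret are

$$f(S)=1-\prod_{k=1}^K(1-\epsilon_k\phi_k),\qquad \mathcal G_\gamma(n)=\mathbb E\sum_{t=1}^n\Big[f_t^*-f_t(S^{(t)})/\gamma\Big],$$

where $f^*=\max_Sf(S)$ and $S^{(t)}$ is the displayed list. Write $\gamma_*=1-1/e$. Since $\mathcal G_\gamma$ is nondecreasing in $\gamma$, a bound at $\gamma_*$ also holds at $\gamma_0$.

The DCM is *linear* if $\phi_t(v\mid A)=\langle x_t(v\mid A),\omega_*\rangle$ for known features in $\mathbb R^q$, with $\|x_t(v\mid A)\|_2\le1$ and $\|\omega_*\|_2\le1$. This covers the normalized click model of [1] with nonnegative relevance and topic weights, where $F$ is total relevance plus weighted topic coverage. Topic weights that are linear in the user's history are absorbed into the features.

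Let $y_k$ indicate a click at position $k$, and let $I_k$ indicate that $k$ is examined. *Click feedback* reveals only the $y_k$. *Exit feedback* also reveals the $I_k$.

**Overview.** SPARE fills the list from the top. At each position, a *scorer* assigns scores $h(v)\ge0$, not all zero, to the remaining items, and a *sampler* draws one item. Within a position, we write $\phi(v)$ and $x(v)$ for values given the current prefix. A subscript $k$ on $x$, $h$ or $w$ means the value at the chosen item $v_k$. We set $\delta_t=1/(Kt^2)$ and $z_+=\max\{z,0\}$.

### B. Sampler

Given a rate $\eta_k$, put $\nu=\max_vh(v)/(1-\eta_k)$ and $\Delta(v)=\nu-h(v)$. We choose the rate and a base distribution $\pi$ in one of two ways.

1) *Uniform setting:* $\eta_k=1/(51kH_K)$, and $\pi$ is uniform on the remaining items.

2) *Design setting (linear DCMs):* $\eta_k=1/(51K)$, and $\pi$ is such that every function $r(v)=\langle\alpha,x(v)\rangle+\beta h(v)$ satisfies

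$$\max_v\frac{r(v)^2}{\Delta(v)}\le2(q+1)\sum_v\pi(v)\frac{r(v)^2}{\Delta(v)}.\tag{1}$$

To obtain (1), apply the following fact [29], [30] to the vectors $(x(v),h(v))/\sqrt{\Delta(v)}$. For finitely many $z_v\in\mathbb R^d$, one can compute in polynomial time a distribution $\pi$ with $\max_v\langle\alpha,z_v\rangle^2\le2d\sum_v\pi(v)\langle\alpha,z_v\rangle^2$ for all $\alpha$.

The sampling distribution $p$ puts mass $\eta_k\nu\pi(v)/\Delta(v)\le\pi(v)$ on each item, and the rest on a maximizer of $h$. Hence

$$\Delta(v)>0,\qquad p(v)\Delta(v)\ge\eta_k\nu\pi(v),\qquad\sum_vp(v)\Delta(v)\le2\eta_k\nu.\tag{2}$$

In both settings, $\sum_k\eta_k=1/51$.

### C. Linear Scorer

We use the uniform setting if $LH_K\le Kq$, and the design setting otherwise. The list is split into a *head*, positions $1,\dots,\kappa$, and a *tail*.

1) *Head:* Initially $M=256I$ and $\hat\omega=0$. The scores are

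$$w(v)=\|x(v)\|_{M^{-1}},\qquad h(v)=\langle x(v),\hat\omega\rangle_++w(v)+\delta_t.$$

An indicator $U_k$ marks the positions used for regression, and is zero in the tail.

- With exit feedback, the head continues while $\sum_{j<k}w_j^2/h_j\le1/16$, and $U_k=I_k$.
- With click feedback, it continues while $\sum_{j<k}h_j\le1/16$, and $U_k$ indicates that no click precedes $k$.

After the request, we update

$$M'=M+\sum_k\frac{U_kx_kx_k^\top}{h_k},\qquad\hat\omega'=\hat\omega+M'^{-1}\sum_k\frac{U_kx_k(y_k-\langle x_k,\hat\omega\rangle)}{h_k}.\tag{3}$$

2) *Tail:* With exit feedback, the tail is filled arbitrarily. With click feedback, we maintain $V$ and $b$, initially $I$ and $0$. At position $k$, set

$$h(v)=\langle x(v),V^{-1}b\rangle_+,\qquad z_k=\frac{\sum_vp(v)h(v)x(v)}{\sum_vp(v)h(v)^2}.$$

If these scores all vanish, use $h\equiv1$ and $z_k=0$ instead. With $J_k=1+\sum_{j<k}y_j$, the update after the request is

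$$G=\sum_{k>\kappa}\frac{y_k}{J_k}(x_k-h_kz_k),\qquad b'=b+G,\qquad V'=V+GG^\top.\tag{4}$$

Only clicked items enter (4), so the update does not need the exit position.

### D. General Scorer

Let $\mathcal M$ be a class of $N$ nonnegative functions of the context, prefix and item. Suppose that some $g_*\in\mathcal M$ is always within a known $\delta\ge0$ of the true attraction. The other models need not be submodular. Put $\tilde g=g+\delta+\delta_t$, and start with uniform weights $\mu$ on $\mathcal M$.

Here scoring and sampling are done together. With $\eta_k$ and $\pi$ from the uniform setting, we draw from the distribution $p$ that maximizes

$$(1-\eta_k)\sum_g\mu(g)\ln\langle p,\tilde g\rangle+\eta_k\sum_v\pi(v)\ln p(v).$$

Define $h(v)=\sum_g\mu(g)\tilde g(v)/\langle p,\tilde g\rangle$. The maximizer is interior, so $(1-\eta_k)h(v)+\eta_k\pi(v)/p(v)$ is constant in $v$. Averaging under $p$ shows that the constant is $1$. Thus (2) holds with $\nu=1/(1-\eta_k)$ and $\Delta=\nu-h$.

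Given a click at position $k$, model $g$ predicts that the item has law $P_{g,k}(v)=p(v)\tilde g(v)/\langle p,\tilde g\rangle$. No termination probability appears in this law. After the request, we update

$$\mu'(g)\propto\mu(g)\prod_{k:y_k=1}P_{g,k}(v_k)^{1/4}.\tag{5}$$

## IV. THEORETICAL ANALYSIS

### A. Efficacy Analysis

The assumptions of Section III-A hold throughout, and all hidden constants are absolute.

**Theorem 4.1:** In a linear DCM, let $\Lambda=\min\{LH_K,Kq\}$. For every $n$, SPARE with the linear scorer satisfies

(a) $\mathcal G_{\gamma_*}(n)=O(\bar\epsilon\,\Lambda\,q\log(1+nK))$ with exit feedback;

(b) $\mathcal G_{\gamma_*}(n)=O(\bar\epsilon\,KH_K\,\Lambda\,q\log(1+nK))$ with click feedback.

**Theorem 4.2:** If one of the $N$ models is uniformly within a known $\delta$ of the true attraction, then SPARE with the general scorer and click feedback satisfies

$$\mathcal G_{\gamma_*}(n)\le2050\,LH_K(\ln N+nK\delta+1).$$

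Three consequences are worth noting.

1. We may take $\bar\epsilon\le Kp_v$, and trivially $\mathcal G_{\gamma_*}(n)\le nK\bar\epsilon$. The geometric mean of this bound and (a) is $O(p_vK^2q\sqrt{n\log(1+nK)})$. So (a) also recovers the rate of [1] at short horizons, without the factor $1/\gamma_0$.
2. Consider a model, such as a neural network, that is $B$-Lipschitz in $d$ parameters from the unit ball and represents the truth. For known $n$, a cover with $\delta=1/(nK)$ gives the bound $O(LH_Kd\log(2+BnK))$ from clicks alone.
3. The right side of (7) below is nonnegative. The bounds therefore survive if each request's conditional expected regret is replaced by its positive part.

We first bound the regret of one request by the shortfalls at its positions. Let $O_j=\max_{|A|\le j}F(A)$. Let $\bar a_k$ be $1/k$ times the sum of the $k$ largest remaining attractions at position $k$, or of all of them if fewer remain. Define the *target*

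$$a_k=\begin{cases}\bar a_k,&\bar a_k\ge F(S_{k-1})/(4K),\\0,&\text{otherwise.}\end{cases}$$

Then $a_k\le a_1=O_1$. Let $\rho_k=\prod_{j<k}(1-\epsilon_j\phi_j)=\mathbb E[I_k\mid S]$ for $k\le K$, and set $\rho_{K+1}=I_{K+1}=0$.

**Lemma 4.3 (Surplus):** For every list $S$ and every $\sigma\in\{1,\dots,K+1\}$,

$$\gamma_*f^*-f(S)+\frac{\epsilon_1O_1}{17}\le\sum_{k<\sigma}\rho_k\epsilon_k(a_k-\phi_k)_++2K\epsilon_1\rho_\sigma.$$

*Proof.* Suppose that $\sigma\le K$. The left side is at most $\rho_\sigma$, because $f(S)\ge1-\rho_\sigma$. It is also at most $K\epsilon_1$, because $f^*\le K\epsilon_1$. If $K\epsilon_1\ge1/2$, the first bound suffices. Otherwise $\rho_\sigma\ge1/2$, and the second suffices.

Now let $\sigma=K+1$. Put $m_k=\max\{\phi_k,a_k\}$ and $m_{1:j}=\sum_{k\le j}m_k\ge F(S_j)$. We claim that

$$m_{1:j}\ge\gamma_*O_j+O_1/6\qquad(1\le j\le K).\tag{6}$$

Monotonicity and submodularity give $O_j\le F(S_{k-1})+j\bar a_k$ for $k\le j$. If $a_k\ne\bar a_k$ for some $k\le j$, then $O_j\le\frac54m_{1:j}$, and (6) follows from $\frac45-\gamma_*>\frac16$.

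Otherwise $O_j-m_{1:k}\le(1-1/j)(O_j-m_{1:k-1})$ for $2\le k\le j$. Since $m_1=O_1$, we get $O_j-m_{1:j}\le\beta_j(O_j-O_1)$, where $\beta_j=(1-1/j)^{j-1}\ge1/e$ and $\beta_1=1$. Using $O_j\le jO_1$ and $(1-1/j)^j\le e^{-1}(1-\frac1{2j})$,

$$\beta_j(O_j-O_1)-\frac{O_j}e\le j\Big[\Big(1-\frac1j\Big)^j-\frac1e\Big]O_1\le-\frac{O_1}{2e}.$$

This proves (6).

Write $\Phi(s)=1-\prod_k(1-\epsilon_ks_k)$, and let $s_1\ge\dots\ge s_K$ be the sorted attractions of an optimal list. Moving a larger attraction to an earlier position cannot decrease $\Phi$, so $\Phi(s)\ge f^*$. The map $c\mapsto\Phi(cs)$ is concave on $[0,1]$, so $\Phi(\gamma_*s)\ge\gamma_*f^*$. By submodularity, the attractions of any $j$ items in a list sum to at most the value of $F$ on those items. Hence $\sum_{k\le j}s_k\le O_j$.

Let $\psi=(\frac56O_1,m_2,\dots,m_K)$. By (6), all partial sums of $\psi-\gamma_*s$ are nonnegative. Concavity of the logarithm gives

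$$\sum_k\ln\frac{1-\epsilon_k\psi_k}{1-\epsilon_k\gamma_*s_k}\le-\sum_k\frac{\epsilon_k}{1-\epsilon_k\gamma_*s_k}(\psi_k-\gamma_*s_k)\le0.$$

The last step is summation by parts, since the coefficients are nonnegative and nonincreasing. Thus $\Phi(\psi)\ge\gamma_*f^*$.

With $u=\epsilon_1O_1$, we have $1-u\le(1-u/6)(1-5u/6)$. Therefore

$$\Phi(m)\ge1-(1-u/6)(1-\gamma_*f^*)\ge\gamma_*f^*+\frac u{6e}\ge\gamma_*f^*+\frac u{17}.$$

Telescoping the products gives $\Phi(m)-f(S)\le\sum_k\rho_k\epsilon_k(m_k-\phi_k)$, which finishes the proof. ∎

Next we convert each shortfall into a prediction error. Let $\lambda=102LH_K$ in the uniform setting and $\lambda=255Kq$ in the design setting.

**Lemma 4.4:** Suppose that (2) holds at position $k$ and $a=a_k>0$. For every $c\ge0$,

$$\sum_vp(v)(a-\phi(v))_+\le3\eta_ka+\lambda\,\mathrm{err}_k,$$

where we may take

(i) $\mathrm{err}_k=\sum_vp(v)\big(\sqrt{\phi(v)}-\sqrt{ch(v)}\big)^2$ in the uniform setting;

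(ii) $\mathrm{err}_k=\sum_vp(v)(\phi(v)-ch(v))^2/\max\{a,c\nu\}$ in either setting.

*Proof.* Conditions (1) and (2) are invariant under scaling $(h,\nu)$. We may thus assume $c=1$, and $c=0$ follows by continuity. Write $\eta=\eta_k$ and $\bar\nu=\max\{a,\nu\}$, and suppress $v$. Then

$$(a-\phi)_+\le(a-\nu)_++\frac a{\bar\nu}\big[\Delta+(h-\phi)_+\big].$$

Let $C=L/k$ in the uniform setting and $C=2(q+1)$ in the design setting, so that $(C+1)/\eta\le\lambda$. By (2), it suffices to prove

$$\sum p\,(h-\phi)_+\le\eta\bar\nu+\mathrm{err}_k/\eta,\qquad(a-\nu)_+\le C\,\mathrm{err}_k/\eta.$$

Let $A$ be the set of at most $k$ items that defines $a$.

For (i), put $d=\sqrt\phi-\sqrt h$. The first bound follows from $(h-\phi)_+\le2\sqrt h|d|\le\eta\bar\nu+d^2/\eta$. For the second, $2\sqrt h\,d\le\Delta+hd^2/\Delta$ gives

$$\phi\le\nu+\nu d^2/\Delta\le\nu+Lpd^2/\eta.$$

Sum this over $A$ and divide by $k$.

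For (ii), put $r=\phi-h$. The first bound follows from $|r|\le\eta\bar\nu+r^2/(4\eta\bar\nu)$. For the second, assume $a>\nu$ and let $s=(a+\nu)/2$. Then

$$\phi\le h+\frac{s\Delta}\nu+\frac{\nu r^2}{4s\Delta}\le s+\frac{\nu r^2}{4s\Delta}.$$

By uniformity or (1), followed by (2),

$$\frac1k\sum_A\frac{r^2}\Delta\le C\sum\frac{\pi r^2}\Delta\le\frac C{\eta\nu}\sum pr^2.$$

Hence $a-\nu=2(a-s)\le C\sum pr^2/(2s\eta)\le C\,\mathrm{err}_k/\eta$. ∎

A list does not depend on the clicks that it later receives. We may therefore generate each request in order, drawing $v_k$ and then the user's response at $k$. Call a quantity *predictable* at $k$ if it is determined before $v_k$ is drawn. Expectations for a single request are conditional on the past and on the request.

Suppose that the event $\{k<\sigma\}$ and the value $\mathrm{err}_k$ are determined by $v_1,\dots,v_{k-1}$, with $\mathrm{err}_k=0$ when $a_k=0$. The surplus covers the exploration terms, since $\sum_k3\eta_k\rho_k\epsilon_ka_k\le\epsilon_1O_1/17$. The two lemmas thus give

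$$\mathbb E[\gamma_*f^*-f(S)]\le\mathbb E\Big[\lambda\sum_{k<\sigma}I_k\epsilon_k\,\mathrm{err}_k+2K\epsilon_1I_\sigma\Big].\tag{7}$$

It remains to bound the prediction errors. For the head of the linear scorer, define

$$W=\sum_kU_k\frac{w_k^2}{h_k},\qquad\chi=\sum_kU_k\frac{(\phi_k-h_k)^2}{h_k}.$$

**Lemma 4.5:** With either type of feedback, $\mathbb E\sum_{t\le n}(W_t+\chi_t)=O(q\log(1+nK))$.

*Proof.* Since $w_k\le\min\{h_k,1/16\}$, we have $w_k^2/h_k\le\min\{h_k,1/16\}$. Both head rules therefore give $W\le1/8$. Also $\det M'\ge(1+W)\det M$, and the final matrix is at most $(256+K^2n^3)I$. Using $W\le2\ln(1+W)$, we obtain

$$\sum_tW_t\le2q\ln(1+K^2n^3).$$

Put $\zeta=\hat\omega-\omega_*$, $r_k=\langle x_k,\zeta\rangle$, and

$$Y=\sum_kU_kr_k^2/h_k,\qquad\xi=\sum_kU_kx_k(y_k-\phi_k)/h_k.$$

Update (3) reads $\zeta'=\zeta+M'^{-1}(\xi-(M'-M)\zeta)$. Expanding and using $M'\succeq M$,

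$$\|\zeta'\|_{M'}^2\le\|\zeta\|_M^2-Y+2\langle\zeta,\xi\rangle+2\|\xi\|_{M^{-1}}^2+2\|(M'-M)\zeta\|_{M^{-1}}^2.$$

By Cauchy–Schwarz, the last term is at most $2WY\le Y/4$. The indicator $U_k$ is predictable and $U_k\le I_k$, so $\xi$ is a sum of martingale differences. Thus $\mathbb E\xi=0$ and

$$\mathbb E\|\xi\|_{M^{-1}}^2\le\mathbb E\sum_kU_k\frac{\phi_kw_k^2}{h_k^2}\le\mathbb E\sum_kU_k\frac{w_k^2+|r_k|w_k}{h_k}\le\mathbb E[3W+Y/8].$$

Here we used $\phi_k\le h_k+|r_k|$ and $w_k\le h_k$. So the potential $\|\zeta\|_M^2$ changes by at most $\mathbb E[6W-Y/2]$ in expectation. It starts at no more than $256$, which gives $\mathbb E\sum_tY_t\le512+12\,\mathbb E\sum_tW_t$.

Finally, $|h_k-\phi_k|\le|r_k|+w_k+\delta_t$ gives $\chi\le3(Y+W+t^{-2})$. ∎

At a tail position, let $c_k=\langle z_k,\omega_*\rangle\ge0$ and $D_k=\sum_vp(v)(\phi(v)-c_kh(v))^2$.

**Lemma 4.6:** With click feedback,

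$$T:=\mathbb E\sum_{t\le n}\sum_{k>\kappa}\frac{I_kD_k}{J_k}=O(H_Kq\log(1+nK)).$$

*Proof.* By (2), $\sum ph\ge\nu/2$. Hence $\|z_k\|_2\le2/\nu$ and $\|G\|_2\le3K$.

If the scores did not all vanish, then $\langle z_k,V^{-1}b\rangle=1$. In either case $\langle x_k-h_kz_k,V^{-1}b\rangle\le0$, so $G^\top V^{-1}b\le0$. Since $V'^{-1}G$ is a positive multiple of $V^{-1}G$,

$$\|b'\|_{V'^{-1}}^2\le\|b\|_{V^{-1}}^2+\|G\|_{V'^{-1}}^2\le\|b\|_{V^{-1}}^2+\ln\frac{\det V'}{\det V}.$$

The final value of $\|b\|_{V^{-1}}^2$ is therefore at most $\Gamma=q\ln(1+9nK^2)$. Cauchy–Schwarz gives

$$\sum_t\langle G_t,\omega_*\rangle\le\Big[\Gamma\Big(1+\sum_t\langle G_t,\omega_*\rangle^2\Big)\Big]^{1/2}.\tag{8}$$

Either $c_k=0$, or $c_kh$ is the orthogonal projection of $\phi$ onto $h$ in $L^2(p)$. In both cases $\sum p\,\phi\,(\phi-c_kh)=D_k$, so the left side of (8) has mean $T$. Since $\sum_ky_k/J_k\le H_K$,

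$$\langle G,\omega_*\rangle^2\le H_K\sum_{k>\kappa}\frac{y_k}{J_k}(\phi_k-c_kh_k)^2.$$

As $y_k\le I_k$, these squares have total mean at most $H_KT$. Jensen's inequality in (8) yields $T\le\sqrt{\Gamma(1+H_KT)}$, and so $T\le\Gamma H_K+\sqrt\Gamma$. ∎

*Proof of Theorem 4.1.* Note that $K\le\Lambda$ and $\lambda\le255\Lambda$. In the head, Lemma 4.4(ii) with $c=1$ gives $\mathrm{err}_k\le\sum p\,(\phi-h)^2/h$.

(a) Take $\sigma=\kappa+1$. If $I_\sigma=1$, then $\kappa<K$ and the entire head was used, so $W>1/16$. Thus (7) is at most $\bar\epsilon\,\mathbb E[\lambda\chi+32KW]$, and Lemma 4.5 applies.

(b) Let $\sigma$ be the first position that is either in the head with $F(S_{\sigma-1})>1/2$, or in the tail with $F(S_{\sigma-1})<1/32$. Set $\sigma=K+1$ if there is none. Define

$$\chi'=\sum_{k<\sigma,\;k\le\kappa}\frac{(\phi_k-h_k)^2}{h_k}.$$

Given $S$, each position in this sum has $U_k=1$ with probability at least $1-F(S_{k-1})\ge1/2$. Hence $\mathbb E\chi'\le2\,\mathbb E\chi$, and the head contributes at most $2\bar\epsilon\lambda\,\mathbb E\chi$ to (7).

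If $\sigma\le K$, monotonicity of $F$ gives $\sigma\le\kappa+1$. With $s=\sum_{k<\sigma}h_k$, Cauchy–Schwarz gives $\chi'\ge(F(S_{\sigma-1})-s)^2/s$. If $\sigma$ is in the head, then $s\le1/16$ and $F(S_{\sigma-1})>1/2$. If it is in the tail, then $s>1/16$ and $F(S_{\sigma-1})<s/2$. In both cases $\chi'\ge1/64$, so $\mathbb EI_\sigma\le128\,\mathbb E\chi$.

Now consider a tail position $k<\sigma$ with $a_k>0$. Here $a_k\ge F(S_{k-1})/(4K)$ and $F(S_{k-1})\ge1/32$. Lemma 4.4(ii) with $c=c_k$ gives

$$\mathrm{err}_k\le\frac{D_k}{a_k}\le\frac{132KD_k}{1+F(S_{k-1})}.$$

Given $S$ and $I_k=1$, an earlier position $j$ was clicked with probability $\phi_j(1-\epsilon_j)/(1-\epsilon_j\phi_j)\le\phi_j$. By Jensen's inequality,

$$\mathbb E[I_k/J_k\mid S]\ge\frac{\rho_k}{1+F(S_{k-1})}.$$

Over all requests, the tails thus contribute at most $132\bar\epsilon K\lambda T$. Lemmas 4.5 and 4.6 complete the proof. ∎

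The Gram matrix in [1] includes all $K$ displayed positions. If all $K$ attraction outcomes are indeed revealed, the proof of (a) applies with $U_k=1$ throughout the head and those outcomes in place of $y_k$.

*Proof of Theorem 4.2.* At position $k$, let $\bar\phi_k=\langle p,\phi\rangle$ and $P_k(v)=p(v)\phi(v)/\bar\phi_k$. Since $p$ has full support, positions with $\bar\phi_k=0$ have zero target and no clicks, and we omit them. Define

$$d_{g,k}=I_k\bar\phi_k\Big(1-\sum_v\sqrt{P_k(v)P_{g,k}(v)}\Big),\qquad d_g=\sum_kd_{g,k}.$$

Apply Lemma 4.4(i) with $c=\bar\phi_k$. Since $ph=\sum_g\mu(g)P_{g,k}$, concavity of the square root gives

$$I_k\,\mathrm{err}_k\le2\sum_g\mu(g)d_{g,k}.\tag{9}$$

Fix $g$, and let $k_0$ be the first position, if any, where the partial sum of the $d_{g,k}$ exceeds $1$. The event $\{k\ge k_0\}$ is predictable. The terms before $k_0$ sum to at most $\min\{d_g,1\}$. Each remaining term satisfies $\epsilon_kd_{g,k}\le I_k\epsilon_k\bar\phi_k$, which is the conditional probability of leaving satisfied at $k$. The user leaves at most once, so these weighted terms have total mean at most $\Pr(d_g>1)$. Therefore

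$$\mathbb E\sum_k\epsilon_kd_{g,k}\le2\,\mathbb E\min\{d_g,1\}.\tag{10}$$

Let $Z_g=\prod_{k:y_k=1}P_{g,k}(v_k)/P_k(v_k)$. The factor that position $k$ contributes to $Z_g^{1/2}$ has conditional mean $1-d_{g,k}\le e^{-d_{g,k}}$. Hence $\mathbb E[Z_g^{1/2}e^{d_g}]\le1$. From $2Z_g^{1/4}\le Z_g^{1/2}e^{d_g}+e^{-d_g}$, we obtain

$$1-\mathbb EZ_g^{1/4}\ge\tfrac12\mathbb E[1-e^{-d_g}]\ge\tfrac{\gamma_*}2\,\mathbb E\min\{d_g,1\}.$$

By (5) and $-\ln z\ge1-z$,

$$\ln\frac{\mu'(g_*)}{\mu(g_*)}\ge\tfrac14\ln Z_{g_*}+\sum_g\mu(g)\big(1-Z_g^{1/4}\big).$$

Since $\phi\le\tilde g_*\le\phi+2\delta+\delta_t$, each factor of $Z_{g_*}$ is at least $\bar\phi_k/(\bar\phi_k+2\delta+\delta_t)$. It occurs with conditional probability at most $\bar\phi_k$, so $\mathbb E\ln Z_{g_*}\ge-K(2\delta+\delta_t)$. The total increase of $\ln\mu(g_*)$ is at most $\ln N$. Summing over requests gives

$$\frac{\gamma_*}2\,\mathbb E\sum_t\sum_g\mu_t(g)\min\{d_g,1\}\le\ln N+nK\delta+1.$$

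Combining this with (9), (10) and (7) at $\sigma=K+1$ yields $\mathcal G_{\gamma_*}(n)\le8\lambda\gamma_*^{-2}(\ln N+nK\delta+1)$. Finally, $816/\gamma_*^2<2050$. ∎

### B. Optimality Analysis

**Theorem 4.7:** The following hold even if the termination probabilities are known and all $K$ attraction outcomes are revealed. In (a) and (b), $K\le L$ is arbitrary.

(a) If $N\ge L\ge10$ and $n\ge L\log_LN$, there is a class of at most $N$ models on which every learner has worst-case regret $\mathcal G_{\gamma_*}(n)=\Omega(L\log N/\log L)$.

(b) If $L,q\ge2$ and $n\ge20q^2$, every learner has $\mathcal G_{\gamma_*}(n)=\Omega(q\log n)$ on some linear DCM.

(c) Fix $\gamma>\gamma_*$ and $c>0$. Unless NP = RP, no polynomial-time learner has $\mathcal G_\gamma(n)\le\mathrm{poly}(L,q)\,n^{1-c}$ on all linear DCMs, with $K$ part of the input.

*Proof.* In (a) and (b), take $\epsilon=(1,0,\dots,0)$, so that $f(S)=\phi_1$. Requests after the construction ends have zero attractions.

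(a) Use $\lfloor\log_LN\rfloor$ contexts, each for a block of $\lceil L/40\rceil$ requests. Each context has an independent, uniformly chosen special item, which gives at most $N$ models. Let $F(A)=1-\prod_{v\in A}(1-\tau_v)$, with $\tau_v=1$ for the special item and $\tau_v=1/2$ otherwise.

Couple a block with a reference run in which every $\tau_v$ is $1/2$. A special item at position $k$ changes the attractions by at most $2^{1-k}$ in total. The reference lists are independent of the special item, so the runs first separate in a given request with probability at most $2/L$. The special item is thus ranked first with probability at most $1/L+1/20\le0.15$. Each request has expected scaled regret at least $1-0.575/\gamma_*>0.09$, which proves (a).

(b) Let $J=\lfloor\log_{20}(n/q^{3/2})\rfloor=\Omega(\log n)$. Draw independent fair bits $s_{ij}$ for $1\le i<q$ and $1\le j\le J$. Set

$$\ell_{ij}=0.95\sum_{j'<j}s_{ij'}20^{-j'},\qquad\omega_*=(1,\ell_{1,J+1},\dots,\ell_{q-1,J+1})/\sqrt q.$$

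Let $\alpha_j=20^{-j}/\sqrt{2q}$. Block $(i,j)$ has $\lfloor1/(40\alpha_j)\rfloor\ge1$ requests. Blocks are ordered by increasing $j$, and their total length is at most $n$.

In block $(i,j)$, two items have the prefix-independent features

$$(\mathbf e_i-\ell_{ij}\mathbf e_0)/\sqrt2,\qquad\big((\ell_{ij}+20^{-j})\mathbf e_0-\mathbf e_i\big)/\sqrt2,$$

and all other features vanish. One of these items has attraction in $[0.95\alpha_j,\alpha_j]$, and the other in $[0,0.05\alpha_j]$. The bit $s_{ij}$ decides which is which.

Flipping $s_{ij}$ changes no context up to the end of this block. During that time, it changes two attractions by $0.95\alpha_j$ each, in at most $1/(38\alpha_j)$ requests. The two histories are therefore within total variation $1/20$. On average, the better item is ranked first with probability at most $0.525$. Each request costs at least $(0.95-0.575/\gamma_*)\alpha_j>0.04\alpha_j$, so each of the $(q-1)J$ blocks costs $\Omega(1)$.

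(c) Feige [31, proof of Theorem 5.3] shows that, for every $\beta>0$, the following cases are NP-hard to distinguish: some $K$ of $L$ given sets cover all $q$ points, or every $K$ sets cover at most a fraction $\gamma_*+\beta$.

Choose $\beta\in(0,1)$ with $\gamma(1-\beta/2)>\gamma_*+2\beta$. Let $F$ be the covered fraction, and let every $\epsilon_k$ equal $\beta$. This is a linear DCM with $\omega_*=\mathbf 1/\sqrt q$. We always have $f(S)\le\beta F(S_K)$, and in the first case $f^*\ge1-e^{-\beta}\ge\beta(1-\beta/2)$.

Simulate the learner for polynomially many requests, and pick one of its lists uniformly. In the first case, the expected coverage is at least $\gamma_*+2\beta$. The coverage then exceeds $\gamma_*+\beta$ with probability at least $\beta$, which never happens in the second case. ∎

### C. Efficiency Analysis

The linear scorer evaluates $KL$ quadratic forms and makes at most $K+1$ rank-one inverse updates per request. Given the features, the uniform setting costs $O(KLq^2)$ arithmetic operations per request, independently of $n$. The design setting adds at most $K$ polynomial-time design computations. The general scorer evaluates all $N$ models and solves $K$ concave programs, so it is not efficient for exponentially large covers.

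## V. CONCLUSIONS

In a submodular DCM with ordered termination probabilities, the greedy surplus pays for continual exploration. For linear models, this lowers the scaled regret of [1] from square-root to logarithmic growth and raises its ratio to $1-1/e$. For finite classes containing the truth, the scaled regret is bounded.

These guarantees concern the scaled regret of SPARE. They do not bound unscaled regret, and they do not apply to the trained RAPID network. For linear models, we have not shown that the factor $\Lambda$ is necessary, nor that efficient learning from clicks alone requires the extra factor $KH_K$.
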